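# Performance Guarantees for Multi-Task Reinforcement Learning under Simulation Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Rollout-based certificates for multi-task policies assume that the numbers of tasks and rollouts are fixed in advance. Simulators are often run for a fixed number of steps instead, on many workers at once, so that the sample size depends on the outcomes. We show that this dependence costs nothing to first order. Concretely, we give an explicit lower confidence bound for bounded metrics that is valid in finite samples under every such budget, for any number of workers and any dependence between a rollout's score and its length. Its width is asymptotically that of the normal approximation, which no bound valid under all stopping rules can achieve. As consequences, the empirical Bernstein bound remains valid without modification at confidence 99% or more, and safety on unseen tasks can be certified when both sample sizes are random.

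## 1 Introduction

Schnitzer et al. (2026) certify a multi-task policy in two stages. They bound its performance on each of $n$ sampled tasks using $m_i$ rollouts, and then bound the probability that it meets a required level on a new task. Their certificate allows the $m_i$ to differ, and their monotone metrics allow a rollout to be scored from a finite prefix.

These two features suggest a convenient protocol. Each simulator worker receives a budget of steps and resets whenever an episode ends. When the budget runs out, any rollout in progress is scored by its prefix. However, the length of a rollout usually depends on its outcome: a robot that falls stops early, and an agent that misses its goal keeps searching. The number of rollouts is then a stopping time correlated with the scores, and fixed-sample arguments no longer apply.

This paper asks what such a budget costs the certificate. One could use a bound that is valid under every stopping rule, but its width cannot be $O(m^{-1/2})$ for all $m$. We use a property that separates budgets from general stopping rules: *a budget that is exhausted stays exhausted when a further rollout is inserted anywhere in the history.*

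Our main result is a bound that is valid under every rule with this property. It depends only on the observed scores, has no tuning parameter, and has asymptotic width $z_\beta\sigma/\sqrt m$, where $z_\beta$ is the upper $\beta$-quantile of the standard normal law and $\sigma$ is the standard deviation of a score.

The main difficulty lies in real-valued metrics. For binary scores, the problem reduces to one in which the possible final samples are totally ordered. With three or more values there is no such order. We instead derive an exact Stein-type identity for budget rules and solve the resulting pointwise inequality explicitly.

## 2 Related Work

**Certificates for multi-task policies.** We adopt the setting of Schnitzer et al. (2026). Their per-task bounds are those of Clopper and Pearson (1934), Hoeffding (1963) and Maurer and Pontil (2009), and a DKW-based bound that goes back to Anderson (1969). All are stated for fixed sample sizes. We obtain budgeted versions of all four.

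**Simulation under a budget.** Heidelberger (1988) and Glynn and Heidelberger (1990, 1991) study bias and limit theorems under a completion-time constraint, including the danger of ignoring unfinished parallel runs. Distributed statistical model checking avoids this danger by consuming results in a predetermined order (Bulychev et al., 2011). Our concern is finite-sample coverage at the random sample size itself.

**Anytime-valid bounds.** Confidence sequences are valid under all stopping rules (Howard et al., 2021; Waudby-Smith and Ramdas, 2024; Orabona and Jun, 2024). Kueffner et al. (2026) use them to verify MDPs and stress that fixed-sample intervals can fail under adaptive stopping; see also Frey (2010). A confidence sequence can be tuned to an anticipated sample size, but it pays an iterated logarithm as $m$ grows. Our bound needs no such tuning and pays no such factor.

**Fixed-sample bounds for a bounded mean.** For deterministic $m$, finite-sample validity with Gaussian width is known (Romano and Wolf, 2000; Austern and Mackey, 2022). Gaffke (2005) studied two related statistics, whose validity for independent data is established by Ming et al. (2026) and Vlassis and Thomas (2026). To our knowledge, no bound of Gaussian width was known to hold under budgets.

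Our statistic uses the wealth function of Cover (1991), which also underlies empirical likelihood (Owen, 1988). The proof draws on the method of Stein (1972), on leave-one-out comparisons in the spirit of Ming et al. (2026), and on the optimal stopping problem of Darling et al. (1972).

## 3 Background

**Tasks and performance.** A fixed policy $\pi$ is evaluated on tasks $\mathcal M\sim\mathcal D$. A bounded trajectory metric, rescaled to $[0,1]$, gives each rollout a *score* $X$. The performance on a task is $J_{\mathcal M}(\pi)=\mathbb E X$. The *safety* at a fixed threshold $B$ is
$$S^\pi_{\mathcal D}(B)=\Pr_{\mathcal M\sim\mathcal D}[J_{\mathcal M}(\pi)\ge B].$$

**Records and observed scores.** The *record* $\omega$ of a rollout contains its score, its length and any other cost. Within a task, the records $\omega_1,\omega_2,\dots$ are i.i.d. We make no assumption about dependence inside a record. For each rollout that is started, we observe some $X_j^*\in[0,X_j]$. This is the full score if the rollout is completed. Otherwise it is the prefix score of a monotone metric, or zero.

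**Fixed-sample bounds.** Let $m$ scores have mean $\bar X$, unbiased sample variance $\hat V$ and empirical distribution function $\hat F$. At confidence $1-\beta$, the three real-valued bounds are
$$L_{\rm H}=\bar X-\sqrt{\frac{\ln(1/\beta)}{2m}},\qquad L_{\rm DKW}=\int_0^1\Big(1-\hat F(t)-\sqrt{\tfrac{\ln(2/\beta)}{2m}}\Big)_+dt,$$
$$L_{\rm EB}=\bar X-\sqrt{\frac{2\hat V\ln(2/\beta)}{m}}-\frac{7\ln(2/\beta)}{3(m-1)}.$$
For $s$ successes in $m$ binary rollouts, the Clopper–Pearson bound $C^\beta(s,m)$ is the $\beta$-quantile of $\mathrm{Beta}(s,m-s+1)$, with $C^\beta(0,m)=0$.

## 4 Problem Setting

A sampling rule is described by the histories after which it starts another rollout.

**Definition 4.1 (Budget rule).** A *budget rule* is a measurable set $\mathcal C$ of finite sequences of records that contains the empty sequence and is closed under deleting entries. Its sample size is
$$N=\min\{m:(\omega_1,\dots,\omega_m)\notin\mathcal C\},$$
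which we assume to be finite almost surely.

A budget of $T$ steps is the set of sequences whose lengths sum to less than $T$. Here $N$ counts all rollouts that are started. Fixed sample sizes are budget rules, and so are minima and maxima of budget rules. Stopping as soon as a confidence bound exceeds $B$ is not a budget rule.

**Parallel workers.** Suppose that $W$ independent workers follow budget rules $\mathcal C_1,\dots,\mathcal C_W$. Their pooled sample has the same law as when they consume a single i.i.d. stream in turn. The combined procedure has stopped on a sequence exactly when that sequence is a concatenation $u_1\cdots u_W$ with $u_i\notin\mathcal C_i$ for all $i$. Indeed, entries left over by one worker can only help the next one to stop. Inserting an entry preserves such a factorisation. The pooled sample is therefore produced by a single budget rule.

We seek a function $L$ of the observed scores such that, for every law of the records and every budget rule,
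$$\Pr\big[J_{\mathcal M}(\pi)\ge L(X_1^*,\dots,X_N^*)\big]\ge1-\beta. \tag{1}$$

### 4.1 Illustrative Example

Suppose that a rollout succeeds in one step with probability $p$ and otherwise runs forever. Under a large budget, each of $W$ workers completes a geometric number of successes and then gets stuck.

If we keep only the $s$ completed rollouts, the Clopper–Pearson bound is $\beta^{1/s}$. Let the budget grow and then let $p\to1$. The probability that this bound exceeds $p$ tends to $\Pr[\mathrm{Gamma}(W)>\ln(1/\beta)]$. For $W=16$ and a nominal error of $\beta=10^{-4}$, this is about $0.97$. Requirement (1) therefore counts every rollout that was started.

## 5 Computing Certificates under a Budget

We first bound performance within a task and then lift the bounds to unseen tasks. Both stages may be run under a budget.

### 5.1 Bounding Per-Task Performance

**Bounded real-valued metrics.** For a candidate mean $\mu\in(0,1)$, set $\lambda_-=-1/(1-\mu)$ and $\lambda_+=1/\mu$. For a multiset $\eta$ of scores, define
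$$M_\eta(\lambda)=e^{-\lambda}\prod_{x\in\eta}\big(1+\lambda(x-\mu)\big),\qquad
Q_\eta(\mu)=\frac{\int_{\lambda_-}^0M_\eta(\lambda)\,d\lambda}{\int_{\lambda_-}^{\lambda_+}M_\eta(\lambda)\,d\lambda}.$$
The product is the wealth from betting $\lambda$ on each score exceeding $\mu$. Thus $Q_\eta$ is the share of total wealth, slightly reweighted, held by the bets against the policy.

Given $m\ge2$ scores, form the *trimmed sample* $\zeta$ by deleting the two largest and adding one zero. Call $\mu$ *refuted* if
$$Q_\zeta(\mu)\le\beta\qquad\text{and}\qquad\sum_{z\in\zeta}(z-\mu)\ge1. \tag{2}$$
Let $L^\beta$ be the supremum of the refuted values, or zero if there are none or $m=1$. Every candidate below a refuted value is refuted, so $L^\beta$ can be computed by bisection and one-dimensional integration.

**Theorem 5.1 (Per-Task Certificate).** *For every $\beta\in(0,1)$, every law of the records and every budget rule,*
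$$\Pr\big[J_{\mathcal M}(\pi)\ge L^\beta(X_1^*,\dots,X_N^*)\big]\ge1-\beta.$$

*Proof sketch.* Averaging over orderings replaces the rule by a randomised one that ignores order, without changing the law of the final multiset. Closure under deletion is what makes the new stopping probabilities nonnegative. Let $x$ be the last score under the new rule, let $\eta=\{x_1,\dots,x_k\}$ be the earlier scores, and let $\mu$ be the true mean. For any function $g$ of multisets, the quantity
$$H(\eta,x)=\beta+\sum_{j=1}^k(x_j-x)\,g(\eta-j)+(k+1)(x-\mu)\,g(\eta) \tag{3}$$
has expectation $\beta$, where $\eta-j$ omits $x_j$. We construct $g$ so that $H\ge0$ always and $H\ge1$ whenever $\mu$ is refuted. Markov's inequality then gives the result. Appendices A and B contain the full proof. ∎

Only two scores are trimmed, however many workers there are.

**Binary metrics.** Here no trimming is needed.

**Proposition 5.2.** *If the scores and the observed scores are binary, then $C^\beta\big(\sum_{j\le N}X_j^*,N\big)$ satisfies (1).*

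Appendix C proves this by combining our symmetrisation with the classical ordering of the points of a stopping boundary (Armitage, 1958).

### 5.2 Certifying Performance in Unseen Tasks

Each task is evaluated under a budget rule, which may depend on that task, and receives a bound $\tilde J$ satisfying (1). A *task record* consists of the task and its entire evaluation, including the cost. These records are i.i.d., and a second budget rule determines the number $n$ of tasks started. Let $r$ be the number whose evaluation finishes with $\tilde J\ge B$.

**Theorem 5.3 (Safety Certificate).** *For fixed $B$ and $\beta,\delta\in(0,1)$,*
$$\Pr\left[S^\pi_{\mathcal D}(B)\ge\frac{C^\delta(r,n)-\beta}{1-\beta}\right]\ge1-\delta.$$

*Proof.* Write $S=S^\pi_{\mathcal D}(B)$. Give each task record the score $\mathbf 1\{\tilde J\ge B\}$, observed as zero if the evaluation is unfinished. By (1), its mean is at most $S+\beta(1-S)$. Apply Proposition 5.2 to the task records at level $\delta$ and rearrange. ∎

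We do not use Theorem 5.1 of Schnitzer et al. (2026) for this step. It requires fixed $n$, and its proof treats per-task bounds as retaining their coverage after being selected for reaching $B$. This can fail for $\beta$ above their recommended range. Suppose that $S=0$, that each bound reaches $B$ with probability $\beta=\delta=0.01$, and that $n=200$. At least three bounds reach $B$ with probability about $0.32$, and their formula with $K=1$ then certifies positive safety.

## 6 Comparison to Fixed-Sample Guarantees

The following statements are deterministic, so they apply however the sample size was chosen.

**Theorem 6.1 (Tightness).**

1. *Let $\beta<1/2$. Along any sequence of samples with $m\to\infty$ and $\hat V\to\sigma^2>0$, we have $\sqrt m\,(\bar X-L^\beta)\to z_\beta\sigma$.*
2. *If $\beta\le0.01$, then $L^\beta\ge L_{\rm EB}$ for every sample with $m\ge2$.*
3. *For every $\beta$ and every sample with $m\ge2$, we have $L^\beta\ge\max(L_{\rm H},L_{\rm DKW})-5/(m-1)$.*

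The proof is in Appendix D.

Together with Theorem 5.1, part 2 shows that the empirical Bernstein bound is valid under every budget, exactly as written, when $\beta\le0.01$. Part 3 shows that the Hoeffding and DKW-based bounds are valid after subtracting $5/(m-1)$.

Part 1 shows that $L^\beta$ is asymptotically tighter than all three. At the level $\beta=10^{-4}$ used by Schnitzer et al. (2026), its leading constant is $3.72$, against $4.45$ for empirical Bernstein.

Some restriction on the stopping rule is necessary for this width. By the law of the iterated logarithm, any bound satisfying part 1 almost surely exceeds the true mean at some sample size when $\sigma>0$. Stopping at the first such size makes its error probability one.

## 7 Conclusion

We have shown that a simulation budget leaves the first-order width of a finite-sample certificate unchanged, for any number of workers. The results assume i.i.d. records, so they do not cover running times that are coupled through contention between workers. We have not optimised the $O(1/m)$ corrections, and we do not know whether the Hoeffding and DKW-based bounds need any correction at all.

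## A Symmetrising a Budget Rule

In all proofs we may assume that $\mathcal C$ contains no sequence of length $\bar m$, for some finite $\bar m$. Indeed, $\min(N,\bar m)$ is the sample size of such a rule. The error probabilities at $N$ and at $\min(N,\bar m)$ differ by at most $\Pr[N>\bar m]$, which tends to zero.

Let $a_m$ be the fraction of the $m!$ orderings of $(\omega_1,\dots,\omega_m)$ that lie in $\mathcal C$. Put $d_m=a_{m-1}-a_m$, and let $\eta_m$ be the multiset $\{X_1,\dots,X_m\}$. Functions of multisets below are measurable and bounded for each size, and sums over $m$ run from $1$ to $\bar m$.

**Lemma A.1.**

1. *We have $d_m\ge0$ and $\sum_md_m=1$.*
2. *For every $f$, we have $\mathbb E f(\eta_N)=\sum_m\mathbb E[d_mf(\eta_m)]$.*
3. *If $\mu=\mathbb EX_1$, then for every $g$ the function $H$ in (3) satisfies $\sum_m\mathbb E[d_mH(\eta_{m-1},X_m)]=\beta$.*

*Proof.* (1) Deleting $\omega_m$ from a uniform ordering of the first $m$ records leaves a uniform ordering of the first $m-1$. Since $\mathcal C$ is closed under deletion, $a_m\le a_{m-1}$. Moreover, $a_0=1$ and $a_{\bar m}=0$.

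(2) We have $\mathbf 1\{N=m\}=\mathbf 1_{\mathcal C}(\omega_1,\dots,\omega_{m-1})-\mathbf 1_{\mathcal C}(\omega_1,\dots,\omega_m)$. Multiply by $f(\eta_m)$ and take expectations. By exchangeability, we may average the first indicator over permutations of $m-1$ records and the second over permutations of $m$ records.

(3) Let $Y_j=X_j-\mu$, and define
$$T_m=H(\eta_{m-1},X_m)-\beta=\sum_{j<m}(Y_j-Y_m)\,g(\eta_{m-1}-j)+mY_m\,g(\eta_{m-1}),$$
$$e_m=\mathbb E\Big[a_m\sum_{j\le m}Y_j\,g(\eta_m-j)\Big].$$
Since $Y_m$ is centred and independent of the earlier records, $\mathbb E[a_{m-1}T_m]=e_{m-1}$.

In $\mathbb E[a_mT_m]$, the $j$th term of the sum changes sign when $\omega_j$ and $\omega_m$ are swapped, so it vanishes. The remaining term equals $e_m$ by exchangeability. Hence $\sum_m\mathbb E[d_mT_m]=e_0-e_{\bar m}=0$. ∎

## B Proof of Theorem 5.1

Fix $\mu\in(0,1)$. Write $\int_-$, $\int_+$ and $\int$ for integrals over $[\lambda_-,0]$, $[0,\lambda_+]$ and their union. Let $\eta+x$ denote $\eta$ with the score $x$ added. Each $M_\eta$ is log-concave, is positive in the interior of its domain, and satisfies $M_\eta(0)=1$.

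Set $A^\pm_\eta=\int_\pm M_\eta$ and $A_\eta=A^+_\eta+A^-_\eta$. Let $w(\lambda)=\beta$ for $\lambda>0$ and $w(\lambda)=-(1-\beta)$ for $\lambda<0$. Define
$$U_\eta=\int wM_\eta=\beta A^+_\eta-(1-\beta)A^-_\eta=A_\eta(\beta-Q_\eta).$$

### B.1 Monotonicity

Raising a score increases $A^+$ and decreases $A^-$, so it lowers $Q$. Deleting a score has the same effect as replacing it by $\mu$. Thus deleting a score above $\mu$ raises $Q$, and deleting one below $\mu$ lowers it.

Increasing $\mu$ decreases both the integrand and the range of $A^+$, and increases both for $A^-$. Hence $Q_\eta(\mu)$ is nondecreasing in $\mu$.

It follows that every candidate below a refuted value is refuted, and that $L^\beta$ is nondecreasing in each score.

### B.2 The test function

For $c\ge0$, let
$$\rho_c(\lambda)=e^{-c(1-\mu\lambda)}\in(0,1],\qquad F_\eta(c)=\int w\rho_cM_\eta.$$
Since $(1-\mu\lambda)M_\eta=M_{\eta+0}$,
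$$-F_\eta'(c)=\int w\rho_cM_{\eta+0}=e^{-c}\int we^{c\mu\lambda}M_{\eta+0}.$$
The last integral equals $U_{\eta+0}$ at $c=0$. It is strictly increasing in $c$, because $\lambda w(\lambda)>0$, and it tends to infinity.

Consequently $F_\eta$ has a unique maximiser $c_\eta\ge0$. We have $c_\eta=0$ if $U_{\eta+0}\ge0$, and $F_\eta'(c_\eta)=0$ otherwise. Put $\Psi_\eta=F_\eta(c_\eta)$. Since $F_\eta(0)=U_\eta$ and $F_\eta(c)\to0$ as $c\to\infty$,
$$-F_\eta'(c_\eta)=(U_{\eta+0})_+,\qquad\Psi_\eta\ge(U_\eta)_+. \tag{4}$$
Our test function is
$$g(\eta)=\beta A_\eta^+-\Psi_\eta=\min_{c\ge0}\int\varphi_cM_\eta,\qquad
\varphi_c=\begin{cases}(1-\beta)\rho_c,&\lambda<0,\\ \beta(1-\rho_c),&\lambda>0.\end{cases}$$

### B.3 The pointwise inequality

**Lemma B.1.** *Let $\eta=\{x_1,\dots,x_k\}$, $\tilde\eta=\eta+0$ and $x\in[0,1]$. With the above $g$, we have $H(\eta,x)\ge0$. Moreover, $H(\eta,x)\ge1$ if*
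$$Q_{\tilde\eta}\le\beta,\qquad Q_{\tilde\eta-j}\le\beta\quad(1\le j\le k),\qquad\sum_{z\in\tilde\eta}(z-\mu)\ge1. \tag{5}$$

*Proof.* Label the added zero $x_0$, and put $y_j=x_j-\mu$. Write $H=H_0+xH_1$, where
$$H_0=\beta+\sum_{j=1}^kx_j\,g(\eta-j)-(k+1)\mu\,g(\eta),\qquad H_1=(k+1)g(\eta)-\sum_{j=1}^kg(\eta-j).$$
The relation $M_\eta=(1+\lambda y_j)M_{\eta-j}$ and the product rule give
$$x_jM_{\eta-j}-\mu M_\eta=y_jM_{\tilde\eta-j}\qquad(1\le j\le k), \tag{6}$$
$$\sum_{j=1}^kx_jM_{\eta-j}-(k+1)\mu M_\eta=\sum_{j=0}^ky_jM_{\tilde\eta-j}=M_{\tilde\eta}'+M_{\tilde\eta}, \tag{7}$$
$$(k+1)M_\eta-\sum_{j=1}^kM_{\eta-j}=(\lambda M_\eta)'+\lambda M_\eta. \tag{8}$$
Set $\kappa=\min\{\beta A^+_{\tilde\eta},(1-\beta)A^-_{\tilde\eta}\}\ge0$.

*Step 1: $H_0\ge\kappa$.* Integrate (7) over $[0,\lambda_+]$. Since $M_{\tilde\eta}(\lambda_+)=0$ and $M_{\tilde\eta}(0)=1$, we obtain
$$H_0=\beta A^+_{\tilde\eta}+(k+1)\mu\Psi_\eta-\sum_{j=1}^kx_j\Psi_{\eta-j}.$$
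By (6), $x_jF_{\eta-j}(c)=\mu F_\eta(c)-y_jF'_{\eta-j}(c)$ for every $c$. Taking $c=c_{\eta-j}$ and using (4) gives
$$x_j\Psi_{\eta-j}\le\mu\Psi_\eta+y_j(U_{\tilde\eta-j})_+.$$
Since $y_0=-\mu$, (4) also gives $\mu\Psi_\eta\ge-y_0(U_{\tilde\eta-0})_+$. Therefore
$$H_0\ge\beta A^+_{\tilde\eta}-\sum_{j=0}^ky_jA_{\tilde\eta-j}\,(\beta-Q_{\tilde\eta-j})_+.$$
By Section B.1, $y_j(\beta-Q_{\tilde\eta-j})_+\le y_j(\beta-Q_{\tilde\eta})_+$ for either sign of $y_j$. By (7),
$$\sum_{j=0}^ky_jA_{\tilde\eta-j}=A_{\tilde\eta}-M_{\tilde\eta}(\lambda_-)\le A_{\tilde\eta}.$$
Hence $H_0\ge\beta A^+_{\tilde\eta}-(U_{\tilde\eta})_+=\kappa$.

*Step 2: $H_1\ge-\kappa$.* Let $c=c_\eta$. Then $g(\eta)=\int\varphi_cM_\eta$ and $g(\eta-j)\le\int\varphi_cM_{\eta-j}$. By (8),
$$H_1\ge\int\varphi_c\,(\lambda M_\eta)'+\int\varphi_c\,\lambda M_\eta.$$
Integrate the first term by parts on each side of zero. The boundary terms at zero vanish, and $\varphi_c(\lambda_+)=0$. The first term is therefore
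$$|\lambda_-|\,\varphi_c(\lambda_-)M_\eta(\lambda_-)-\int\lambda\varphi_c'M_\eta.$$
This is nonnegative, because $\varphi_c$ is nondecreasing on the left of zero and nonincreasing on the right.

In the second term, the part over $\lambda>0$ is nonnegative. On $[\lambda_-,0]$ we have $|\lambda|\le1-\mu\lambda$. Thus
$$H_1\ge-(1-\beta)\int_-\rho_cM_{\tilde\eta}.$$
Since $\rho_c\le1$, the quantity $(1-\beta)\int_-\rho_cM_{\tilde\eta}$ is at most $(1-\beta)A^-_{\tilde\eta}$. Since $-F_\eta'(c)\ge0$, it is also at most $\beta\int_+\rho_cM_{\tilde\eta}\le\beta A^+_{\tilde\eta}$. Hence $H_1\ge-\kappa$, and $H\ge(1-x)\kappa\ge0$.

*Step 3: $H\ge1$ under (5).* The first two conditions give $c_\eta=0$ and $c_{\eta-j}=0$ for all $j$. So $g=(1-\beta)A^-$ at every multiset appearing in $H$. Let $\bar M=M_{\eta+x}=M_{\tilde\eta}+x\lambda M_\eta$. By (7) and (8),
$$H=\beta+(1-\beta)\int_-(\bar M'+\bar M)=1+(1-\beta)\Big(\int_-\bar M-\bar M(\lambda_-)\Big).$$
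The derivative of $\ln\bar M$ at zero is $\sum_{z\in\tilde\eta}(z-\mu)+x-1\ge0$. By log-concavity, $\bar M$ is nondecreasing on $[\lambda_-,0]$. This interval has length at least one, so $\int_-\bar M\ge\bar M(\lambda_-)$. ∎

### B.4 Completing the proof

By Section B.1, it suffices to treat $X_j^*=X_j$. Let $\mu=J_{\mathcal M}(\pi)$. If $\mu=1$ there is nothing to prove, and if $\mu=0$ then $L^\beta=0$ almost surely. Otherwise, $L^\beta>\mu$ implies that $\mu$ is refuted.

Suppose that $\eta_m$ refutes $\mu$, with trimmed sample $\zeta$. We check (5) for $\eta=\eta_{m-1}$.

For $j\ge1$, the multiset $\tilde\eta-j$ arises from $\eta_m$ by deleting two scores and adding a zero. After sorting, it dominates $\zeta$ coordinatewise, so $Q_{\tilde\eta-j}\le Q_\zeta\le\beta$.

By (2), some element of $\zeta$ exceeds $\mu$, so both trimmed scores do too. Hence $\tilde\eta$ dominates $\zeta+\mu$. This gives the other two conditions in (5).

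Lemmas A.1 and B.1 now yield
$$\Pr[\eta_N\text{ refutes }\mu]=\sum_m\mathbb E\big[d_m\mathbf 1\{\eta_m\text{ refutes }\mu\}\big]\le\sum_m\mathbb E\big[d_mH(\eta_{m-1},X_m)\big]=\beta.\qquad∎$$

## C Proof of Proposition 5.2

Since $C^\beta(s,m)$ increases in $s$, we may take $X_j^*=X_j$. Let $p=\mathbb EX_1$. The cases $p\in\{0,1\}$ are immediate, so assume $0<p<1$.

By symmetry, $\mathbb E[a_m\mid X_1,\dots,X_m]$ is a function $\alpha(s,f)$ of the numbers of successes and failures. By Lemma A.1(1), $\alpha$ is nonincreasing in each argument. Let $V$ be an independent uniform variable on $(0,1)$. Then $D=\{(s,f):\alpha(s,f)>V\}$ is a finite, downward closed set containing the origin.

Given the scores, the walk of counts leaves $D$ at step $m$ with probability $\mathbb E[d_m\mid X_1,\dots,X_m]$. By Lemma A.1(2), its exit point has the law of the counts at time $N$. It therefore suffices to treat a fixed $D$.

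Two possible exit points cannot satisfy both $s<s'$ and $f<f'$. Otherwise the predecessor of $(s',f')$ in $D$ would force $(s,f)\in D$. The exit points are thus totally ordered by the relation "at least as many successes and at most as many failures".

Among those with $C^\beta(s,s+f)>p$, if there are any, let $(s_0,f_0)$ be the lowest in this order. Whenever the bound fails, the walk has seen at least $s_0$ successes and at most $f_0$ failures. The first $s_0+f_0$ terms of the infinite score sequence then contain at least $s_0$ successes. This event has probability $\Pr[\mathrm{Bin}(s_0+f_0,p)\ge s_0]$, which is below $\beta$ because $C^\beta(s_0,s_0+f_0)>p$. ∎

## D Proof of Theorem 6.1

### D.1 Gaussian width

Fix $t>0$ and put $\mu=\bar X-t\sigma/\sqrt m$. Since $\bar X(1-\bar X)\ge(m-1)\hat V/m$, we have $\mu\in(0,1)$ for large $m$. Also
$$\sum_{z\in\zeta}(z-\mu)=t\sigma\sqrt m+O(1),\qquad\sum_{z\in\zeta}(z-\mu)^2=m\sigma^2+o(m).$$
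By Taylor expansion, the concave functions $h_m(u)=\ln M_\zeta\big(u/(\sigma\sqrt m)\big)$ converge to $tu-u^2/2$ uniformly on compact sets.

For $u_0=2t+4$ and large $m$, we have $h_m(\pm u_0)\le-u_0$. Since $h_m(0)=0$, concavity gives $h_m(u)\le-|u|$ for all $u$ in the domain with $|u|\ge u_0$. By dominated convergence, $Q_\zeta(\mu)\to\Phi(-t)$, where $\Phi$ is the standard normal distribution function.

The second condition in (2) holds for large $m$. Thus $\mu$ is eventually refuted if $t>z_\beta$, and eventually not refuted if $t<z_\beta$. This proves part 1.

### D.2 A finite-sample lower bound

Put $k=m-1$, $\Lambda=\ln(1/\beta)$ and $\ell=\Lambda/k$. Let $\bar z$, $v$ and $\hat F_\zeta$ be the mean, variance and distribution function of the uniform law on $\zeta$. We claim that
$$L^\beta\ge\nu^*-\frac3k,\qquad\nu^*=\max\Big\{\bar z-\sqrt{2v\ell}-\ell,\ \int_0^1\big(1-\hat F_\zeta(t)-\sqrt{\ell/2}\big)_+dt\Big\}. \tag{9}$$

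This is trivial if $\nu^*\le3/k$. Otherwise, take $\nu\in(3/k,\nu^*)$, so that $\nu<\bar z$. Let $\hat\lambda$ maximise $P(\lambda)=\prod_{z\in\zeta}(1+\lambda(z-\nu))$ on $[0,1/\nu]$. The maximiser is interior, because $P'(0)>0$ and $P(1/\nu)=0$.

Suppose, for a contradiction, that $P(\hat\lambda)<1/\beta$. By the first-order condition, the weights $q_z=1/\big(k(1+\hat\lambda(z-\nu))\big)$ form a probability distribution with mean $\nu$. The relative entropy of the uniform law with respect to $q$ is $k^{-1}\ln P(\hat\lambda)<\ell$. Pinsker's inequality bounds their total variation distance by $\sqrt{\ell/2}$. Hence $\nu$ is at least the second entry of the maximum in (9).

Next, let $\Delta=\bar z-\nu$ and $u\in(0,1)$. The value $\lambda=u/(1-u\Delta)$ lies in $[0,1/\nu]$, and
$$1+\lambda(z-\nu)=\frac{1+u(z-\bar z)}{1-u\Delta}.$$
Using $\ln(1+s)\ge s-s^2/(2(1-u))$ for $s\ge-u$, we obtain
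$$\ell>u\Delta-\frac{u^2v}{2(1-u)}.$$
Optimising over $u$ gives $\Delta\le\sqrt{2v\ell}+\ell$. So $\nu$ is also at least the first entry of the maximum, contradicting $\nu<\nu^*$. Therefore $P(\hat\lambda)\ge1/\beta$.

Now put $\mu=\nu-3/k$. Since $\hat\lambda<k/3<k/e$, there is $u\in(0,1)$ with $kue^{-u}=\hat\lambda$. For $\lambda=ku$ and every $z\in\zeta$,
$$e^{-u}\big(1+\lambda(z-\mu)\big)=e^{-u}(1+3u)+\hat\lambda(z-\nu)\ge1+\hat\lambda(z-\nu)>0.$$
The case $z=0$ shows that $\lambda<\lambda_+$. Multiplying over $\zeta$ gives $M_\zeta(\lambda)\ge1/\beta$.

By log-concavity, $(\ln M_\zeta)'(0)>0$, which gives the second condition in (2). Log-concavity also gives $M_\zeta(s+\lambda)\ge M_\zeta(s)M_\zeta(\lambda)$ for $s\in[\lambda_-,0]$. Integrating in $s$ yields $A_\zeta\ge A^-_\zeta/\beta$, which is the first condition. Thus $\mu$ is refuted, and letting $\nu\uparrow\nu^*$ proves (9).

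### D.3 The three fixed-sample bounds

For part 2 we may assume $L_{\rm EB}>0$. Then $k>7\Lambda/3$, which implies $\Lambda/k\le(\Lambda+\ln2)/m$. The definition of $\zeta$ gives
$$k\bar z\ge m\bar X-2,\qquad kv\le\sum_{z\in\zeta}(z-\bar X)^2\le k\hat V+\bar X^2.$$
Substitute these into the first entry of (9). Since $2-\bar X+\bar X\sqrt{2\Lambda}\le1+\sqrt{2\Lambda}$, we get
$$L^\beta\ge\bar X-\sqrt{\frac{2\hat V(\Lambda+\ln2)}m}-\frac{\Lambda+\sqrt{2\Lambda}+4}k.$$
For $\Lambda\ge\ln100$ we have $\tfrac43\Lambda-\sqrt{2\Lambda}>3>4-\tfrac73\ln2$. The last numerator is therefore at most $\tfrac73(\Lambda+\ln2)$, and $L^\beta\ge L_{\rm EB}$.

For part 3, let $\epsilon=\sqrt{\Lambda/(2m)}$. We have $k(1-\hat F_\zeta)\ge m(1-\hat F)-2$ and $k\sqrt{\ell/2}\le m\epsilon$. Hence
$$\big(1-\hat F_\zeta-\sqrt{\ell/2}\big)_+\ge(1-\hat F-\epsilon)_+-\frac2k.$$
By the second entry of (9), $L^\beta\ge\int_0^1(1-\hat F(t)-\epsilon)_+\,dt-5/k$. This integral is at least both $L_{\rm H}$ and $L_{\rm DKW}$. ∎
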